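# A short proof of the α-theorem for inexact Newton methods under the γ-condition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear equation; Inexact Newton method; γ-condition; Majorizing function; Approximate zero

**Abstract.** Shen and Li proved a Smale-type convergence theorem for inexact Newton methods under the γ-condition and a quadratic residual control with tolerance $\eta<1$. It bounds the ratios of successive errors, steps and function values. We give a short, self-contained proof. A change of variable turns the majorizing function into a quadratic polynomial, and a single one-step inequality then yields all three bounds. The proof includes the case of equality in the criterion and allows a weaker criterion when $\eta>0$. When $\eta=0$ the limit may lie on the boundary of the domain, where the operator must be extended by continuity.

## 1. Introduction

Consider the equation
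$$f(x)=0,\tag{1.1}$$
where $f$ is a twice continuously Fréchet differentiable map from an open subset $\Omega$ of a real or complex Banach space $X$ to a Banach space $Y$. Semi-local theorems guarantee the convergence of Newton's method from data near the starting point $x_0$. The classical examples are Kantorovich's theorem [6] and Smale's α-theory [13]. Wang and Han found the sharp α-criterion [15] and replaced analyticity by the γ-condition [16]; see also [14] and the expositions [7,8].

In practice the linear equation at each step is often solved only approximately, which gives the inexact Newton method.

**Algorithm 1.1.** Starting from $x_0$, repeat for $n=0,1,\dots$:

1. Compute $s_n$ with $f'(x_n)s_n=-f(x_n)+r_n$, where $r_n\in Y$ is the residual left by the linear solver.
2. Put $x_{n+1}=x_n+s_n$.

Its local theory goes back to [2], and Kantorovich-type theorems appear in [5,11]. Shen and Li [12] treated the γ-condition with the residual control
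$$\|f'(x_0)^{-1}r_n\|\le\eta_n\|f'(x_0)^{-1}f(x_n)\|^2,\qquad \eta:=\sup_{n\ge0}\eta_n\in[0,1).\tag{1.2}$$
Their main result [12, Theorem 3.1] gives a convergence criterion and bounds the ratios of successive errors, steps and function values. Its proof uses four quoted lemmas and a key lemma with six assertions. The errors then need a second series of integral estimates involving the solution. Later work treats weak Lipschitz conditions [17], restricted convergence domains [1], and a fixed relative tolerance, which gives linear convergence [3].

Here we reprove the theorem of Shen and Li using only Taylor's formula and the Neumann series as analytic tools. Three observations shorten the argument.

- In the variable $w=1/(1-\gamma t)$, the majorizing sequence is Newton's sequence for a quadratic polynomial. Everything needed about it follows in a few lines, including the case of a double zero.
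- Multiplying two first-order bounds for $\|f'(x_0)^{-1}f(x_n)\|$ controls the residual, and the bounds on the derivative cancel in the product.
- The errors need no new estimate. If the solution is at least one step length away from $x_n$, it suffices to sum the later steps. If it is closer, the inequality already used at $x_{n+1}$ also applies at the solution.

Several ingredients come from earlier work. The majorizing function is Wang's [14]. The factors $1\pm\sqrt\eta$ and the comparison of step ratios are used in [12]. The form of our induction hypothesis and the two-sided bound on the derivative appear in Ferreira and Svaiter [3]. The formulas for Newton's method on a quadratic are classical (cf. [10]), and (3.12) below is an analogue of the Gragg–Tapia bound [4,9]. It is also known that a Möbius transformation solves the majorizing recursion; see [8, Proposition 5.4], where the transformation is built from two distinct zeros. The one used here does not involve the zeros.

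Section 2 treats the scalar sequence, and Section 3 proves the theorem. Section 4 derives the criterion for approximate zeros and gives an example.

## 2. Preliminaries

We write $B(x,r)$ for the open ball with center $x$ and radius $r$. Let $\gamma,\lambda,c>0$ satisfy
$$\alpha:=\lambda\gamma\le 1+2c-2\sqrt{c(c+1)},\tag{2.1}$$
and put
$$\Delta=(1+\alpha)^2-4(1+c)\alpha=(1-\alpha)^2-4c\alpha=(1+2c-\alpha)^2-4c(c+1).\tag{2.2}$$
Then $\alpha<1$ and $0\le\Delta<(1-\alpha)^2$. The radius and the rate in [12] are
$$t^*=\frac{1+\alpha-\sqrt\Delta}{2(1+c)\gamma},\qquad q=\frac{1-\alpha-\sqrt\Delta}{1-\alpha+\sqrt\Delta}\in(0,1].\tag{2.3}$$

The usual majorizing function is $\varphi(t)=\lambda-t+c\gamma t^2/(1-\gamma t)$. With $w=1/(1-\gamma t)$, the product $\gamma w\varphi(t)$ equals
$$Q(w)=cw^2-(1+2c-\alpha)w+1+c,$$
and we work only with $Q$. Its zeros are
$$w^*=1+\frac{1-\alpha-\sqrt\Delta}{2c},\qquad w^{**}=1+\frac{1-\alpha+\sqrt\Delta}{2c}.$$
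Thus $1<w^*\le w^{**}$, and
$$\frac{w^*-1}{w^{**}-1}=q,\qquad \frac1{w^*}=\frac{cw^{**}}{1+c}=1-\gamma t^*.\tag{2.4}$$

Let $w_0=1$ and $w_{n+1}=w_n-Q(w_n)/Q'(w_n)$. Define $t_n$ by $1/w_n=1-\gamma t_n$, and set
$$\delta_n=t_{n+1}-t_n,\qquad m_n=1+c-cw_n^2,\qquad k_n=c\gamma w_n^2w_{n+1}\delta_n,\qquad q_n=q^{2^n}.$$

**Lemma 2.1.** *Under (2.1) these sequences are well defined, $0=t_0<t_1<\dots<t^*$, and $m_n>0$. Moreover, for every $n\ge0$:*

(i) $t^*-t_{n+1}\le q_n\delta_n$;

(ii) $k_n\le\dfrac{q_n}{1+q_n}\,m_n$;

(iii) $m_0\delta_0=\lambda$ *and* $m_{n+1}\delta_{n+1}=k_n\delta_n$. *In particular,* $m_n\delta_n\le2^{-n}\lambda$.

**Proof.** Suppose that $w_n<w^*$, and put $A=w^*-w_n$ and $B=w^{**}-w_n$. Since $Q(w_n)=cAB$ and $Q'(w_n)=-c(A+B)$,
$$w_{n+1}-w_n=\frac{AB}{A+B},\qquad w^*-w_{n+1}=\frac{A^2}{A+B},\qquad w^{**}-w_{n+1}=\frac{B^2}{A+B}.$$
By induction and (2.4), $w_n<w_{n+1}<w^*$ and $A/B=q_n$ for all $n$. Hence $t_n<t_{n+1}<t^*$. As $\gamma\delta_n=(w_{n+1}-w_n)/(w_nw_{n+1})$, assertion (i) follows from
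$$\gamma(t^*-t_{n+1})=\frac{w^*-w_{n+1}}{w^*w_{n+1}}=q_n\frac{w_{n+1}-w_n}{w^*w_{n+1}}\le q_n\gamma\delta_n.$$

Next,
$$m_n=Q(w_n)-w_nQ'(w_n)=-w_{n+1}Q'(w_n)=cw_{n+1}(A+B)>0,$$
while $k_n=cw_n(w_{n+1}-w_n)\le cw_{n+1}A$. This proves (ii).

The same formula for $m_n$ gives $\gamma m_n\delta_n=Q(w_n)/w_n$. So $\gamma m_0\delta_0=Q(1)=\gamma\lambda$, and
$$\gamma m_{n+1}\delta_{n+1}=\frac{Q(w_{n+1})}{w_{n+1}}=\frac{c(w_{n+1}-w_n)^2}{w_{n+1}}=\gamma k_n\delta_n .$$
The last claim in (iii) holds because $k_n\le m_n/2$ by (ii). □

## 3. Convergence analysis

Fix $x_0\in\Omega$ such that $f'(x_0)$ is invertible and $f(x_0)\ne0$. Put $F=f'(x_0)^{-1}f$, so that $F'(x_0)=I$.

**Definition 3.1** ([16]). Let $\gamma>0$ and $0<r\le1/\gamma$. We say that $f$ satisfies the *γ-condition* on $B(x_0,r)$ if this ball lies in $\Omega$ and
$$\|F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for all }x\in B(x_0,r).\tag{3.1}$$

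Assume that the residuals obey (1.2), and write
$$\theta=\sqrt\eta,\qquad\beta=\|F(x_0)\|,\qquad\lambda=(1+\theta)\beta .$$
Let $c$ be any number with
$$c\ge c_0:=(1+\theta)\Big(1+\frac{\eta}{\gamma(1-\eta)}\Big).\tag{3.2}$$
Since $(1-\theta)^2\le1-\eta$, one admissible choice is the constant of Shen and Li,
$$c_1:=(1+\theta)\Big(1+\frac{\sqrt2\,\eta}{\gamma(1-\theta)^2}\Big).$$
With $1/\sqrt\eta=+\infty$ for $\eta=0$, the convergence criterion is
$$\beta\le\min\Big\{\frac1{\sqrt\eta},\ \frac{1+2c-2\sqrt{c(c+1)}}{\gamma(1+\sqrt\eta)}\Big\}.\tag{3.3}$$
It says that $\theta\beta\le1$ and that (2.1) holds, so Section 2 applies. We abbreviate
$$a_n=\|F(x_n)\|,\qquad d_n=\|x_{n+1}-x_n\|.$$

**Lemma 3.1.** *Assume (1.2), (3.2), (3.3) and the γ-condition on $B(x_0,t^*)$. Suppose that, for some $n\ge0$,*
$$\|x_n-x_0\|\le t_n\qquad\text{and}\qquad(1+\theta)a_n\le m_n\delta_n.\tag{3.4}$$
*Then:*

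(i) *$F'(x_n)$ is invertible, and $\|F'(x_n)v\|\ge m_n\|v\|$ for all $v\in X$;*

(ii) *$m_nd_n\le(1+\theta)a_n$, and hence $d_n\le\delta_n$;*

(iii) *every $z$ with $\|z-x_n\|\le d_n$ satisfies $\|z-x_0\|\le t_{n+1}$ and*
$$(1+\theta)\,\|F(z)-F'(x_n)(z-x_{n+1})\|\le k_nd_n.\tag{3.5}$$

**Proof.** Integrating (3.1) along the segment from $x_0$ to $x_n$ and using $c\ge1$, we get
$$\|F'(x_n)-I\|\le\int_0^{t_n}\frac{2\gamma\,dt}{(1-\gamma t)^3}=w_n^2-1\le1-m_n<1 .$$
This gives (i), and also $\|F'(x_n)\|\le2-m_n\le1/m_n$.

Put $\rho_n=f'(x_0)^{-1}r_n$, so that $F'(x_n)s_n=\rho_n-F(x_n)$. By (3.4) and Lemma 2.1(iii), $a_n\le\beta$. Since $\theta\beta\le1$, it follows that $\|\rho_n\|\le\eta a_n^2\le\theta a_n$. Therefore
$$m_nd_n\le\|F'(x_n)s_n\|\le(1+\theta)a_n,\qquad (1-\theta)a_n\le\|F'(x_n)s_n\|\le d_n/m_n .$$
The first chain proves (ii). Multiplying the second by $(1+\theta)a_n\le m_n\delta_n$ gives $(1-\eta)a_n^2\le\delta_nd_n$, so
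$$\|\rho_n\|\le\frac{\eta}{1-\eta}\,\delta_nd_n.\tag{3.6}$$

Now let $\|z-x_n\|\le d_n$. Then $\|z-x_0\|\le t_n+\delta_n=t_{n+1}<t^*$, and Taylor's formula with (3.1) gives
$$\|F(z)-F(x_n)-F'(x_n)(z-x_n)\|\le d_n^2\int_0^1\frac{2\gamma(1-\tau)\,d\tau}{(1-\gamma t_n-\tau\gamma\delta_n)^3}=\gamma w_n^2w_{n+1}d_n^2 .$$
Adding $\rho_n$ to the vector on the left produces $F(z)-F'(x_n)(z-x_{n+1})$. By (3.6) and $d_n\le\delta_n$, the left side of (3.5) is therefore at most
$$(1+\theta)\Big(\gamma w_n^2w_{n+1}+\frac{\eta}{1-\eta}\Big)\delta_nd_n\le c\gamma w_n^2w_{n+1}\delta_nd_n=k_nd_n,\tag{3.7}$$
where we used (3.2) and $w_n^2w_{n+1}>1$. □

Since $t^*<1/\gamma$, the γ-condition makes $f$ Lipschitz on $B(x_0,t^*)$. At boundary points of this ball that are not in $\Omega$, we define $f$ by continuity from inside the ball. This convention matters only when $\eta=0$ (Remark 3.1), and in that case the statement in [12] needs it too (Example 4.1).

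We now prove the main theorem. The choice $c=c_1$ gives [12, Theorem 3.1].

**Theorem 3.1.** *Let $c\ge c_0$, assume (3.3), and let $t^*$ and $q$ be given by (2.3). Suppose that $f$ satisfies the γ-condition on $B(x_0,t^*)$. Then, for any residuals obeying (1.2), Algorithm 1.1 is well defined and $\{x_n\}$ converges to a solution $x^*\in\overline{B(x_0,t^*)}$ of (1.1). For every $n\ge1$,*
$$\|x_n-x^*\|\le q^{2^{n-1}}\|x_{n-1}-x^*\|,\tag{3.8}$$
$$\|x_{n+1}-x_n\|\le q^{2^{n-1}}\|x_n-x_{n-1}\|,\tag{3.9}$$
$$\|f'(x_0)^{-1}f(x_n)\|\le q^{2^{n-1}}\|f'(x_0)^{-1}f(x_{n-1})\|.\tag{3.10}$$
*As $q\le1$, these estimates also hold with the factor $q^{n-1}$.*

**Proof.** Condition (3.4) holds for $n=0$ because $m_0\delta_0=\lambda$. If it holds for $n$, then Lemma 3.1 with $z=x_{n+1}$ gives $\|x_{n+1}-x_0\|\le t_{n+1}$ and
$$(1+\theta)a_{n+1}\le k_nd_n\le k_n\delta_n=m_{n+1}\delta_{n+1}.$$
So the algorithm is well defined, (3.4) holds for all $n$, and $a_n\to0$ by Lemma 2.1(iii). Using Lemma 3.1(ii) at $n+1$ and at $n$, we obtain
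$$m_{n+1}d_{n+1}\le(1+\theta)a_{n+1}\le k_nd_n\le\frac{k_n}{m_n}(1+\theta)a_n.\tag{3.11}$$

*Function values.* By (3.11) and Lemma 2.1(ii), $a_{n+1}\le q_na_n$. This is (3.10).

*Steps.* Since $k_n/m_{n+1}=\delta_{n+1}/\delta_n$, (3.11) shows that $d_n/\delta_n$ is nonincreasing. Hence, by Lemma 2.1(i),
$$\sum_{j>n}d_j\le\frac{d_n}{\delta_n}\sum_{j>n}\delta_j\le\frac{d_n}{\delta_n}(t^*-t_{n+1})\le q_nd_n.\tag{3.12}$$
This implies (3.9). It also shows that $\{x_n\}$ converges to some $x^*\in\overline{B(x_0,t^*)}$, and $f(x^*)=0$ because $a_n\to0$.

*Errors.* Put $e_n=\|x_n-x^*\|$. If $e_n\ge d_n$, then (3.12) gives $e_{n+1}\le q_nd_n\le q_ne_n$. If $e_n<d_n$, we may take $z=x^*$ in (3.5). Together with Lemma 3.1(i), this gives $m_ne_{n+1}\le k_nd_n$. By Lemma 2.1(ii) and the triangle inequality,
$$(1+q_n)e_{n+1}\le q_nd_n\le q_n(e_n+e_{n+1}),$$
so again $e_{n+1}\le q_ne_n$. This proves (3.8). □

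**Remark 3.1.** If $\eta>0$, then $x^*$ lies in the open ball $B(x_0,t^*)\subseteq\Omega$. Indeed, $d_0\ge(1-\theta)\beta>0$, so the inequality in (3.7) is strict for $n=0$. Thus $m_1d_1<k_0d_0\le m_1\delta_1$, and $\|x^*-x_0\|\le\sum d_n<\sum\delta_n\le t^*$.

Taking $\eta=0$ and $c=1$ recovers the known result for the exact method [14,16].

**Corollary 3.1.** *Let $\beta\gamma\le3-2\sqrt2$, and define $t^*$ and $q$ by (2.3) with $\lambda=\beta$ and $c=1$. If $f$ satisfies the γ-condition on $B(x_0,t^*)$, then the conclusions of Theorem 3.1 hold for Newton's method.*

**Corollary 3.2.** *Let $f$ be analytic, with*
$$\gamma:=\sup_{j\ge2}\big\|F^{(j)}(x_0)/j!\big\|^{1/(j-1)}\in(0,\infty).$$
*Assume (3.2), (3.3) and $B(x_0,t^*)\subseteq\Omega$. Then the conclusions of Theorem 3.1 hold.*

**Proof.** On $B(x_0,t^*)$ the Taylor series of $F$ at $x_0$ converges, and it represents $F$ by the identity theorem. Hence
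$$\|F''(x)\|\le\sum_{j\ge2}j(j-1)\gamma^{j-1}\|x-x_0\|^{j-2}=\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3},$$
which is (3.1). □

## 4. Applications to approximate zeros

We keep the notation of Section 3. Shen and Li [12] carried the notion of an approximate zero [13,14] over to inexact iterations.

**Definition 4.1.** Let $e(x_n)$ be a measure of the accuracy of $x_n$. We call $x_0$ an *approximate zero* of $f$ with respect to $e$ if Algorithm 1.1 is well defined and
$$e(x_n)\le(1/2)^{2^{n-1}}e(x_{n-1})\qquad\text{for all }n\ge1.$$

For $c=c_1$, the next result yields [12, Theorem 4.1].

**Theorem 4.1.** *Let $c\ge c_0$ and*
$$\beta\le\min\Big\{\frac1{\sqrt\eta},\ \frac{4+9c-3\sqrt{c(9c+8)}}{4\gamma(1+\sqrt\eta)}\Big\}.\tag{4.1}$$
*Then (3.3) holds. If also $f$ satisfies the γ-condition on $B(x_0,t^*)$ and the residuals obey (1.2), then $x_0$ is an approximate zero with respect to each of $\|x_n-x^*\|$, $\|x_{n+1}-x_n\|$ and $\|f'(x_0)^{-1}f(x_n)\|$.*

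**Proof.** The smaller zero of the polynomial $2(1-s)^2-9cs$ is $\frac14\big(4+9c-3\sqrt{c(9c+8)}\big)$, and it lies in $(0,1)$. So the second bound in (4.1) is equivalent to $\alpha<1$ together with $9c\alpha\le2(1-\alpha)^2$. It follows that
$$\Delta=(1-\alpha)^2-4c\alpha\ge\tfrac19(1-\alpha)^2>0 .$$
The last expression in (2.2) now gives (2.1), and hence (3.3). Finally, $\sqrt\Delta\ge(1-\alpha)/3$ implies $q\le1/2$, and Theorem 3.1 completes the proof. □

The following example shows the effect of replacing $c_1$ by $c_0$, and why the boundary convention is needed.

**Example 4.1.** Let $X=Y=\mathbb R$, $x_0=0$ and
$$f(x)=\beta-x+\frac{x^2}{1-x},\qquad x\in(-1,1).$$
Then $f'(0)=-1$, and the γ-condition holds with $\gamma=1$.

(a) Take $\eta=1/4$ and $\beta=0.06$, so that $\alpha=0.09$, $c_0=2$ and $c_1=\frac32(1+\sqrt2)$. For $c=c_0$ we have $9c\alpha=1.62<1.6562=2(1-\alpha)^2$. Thus (4.1) holds and $x_0$ is an approximate zero. For $c=c_1$ we have $4c\alpha>1$, so $\Delta<0$ and the criterion of [12] fails.

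(b) Take $\eta=0$, $c=1$ and $\beta=1/6<3-2\sqrt2$. Then $t^*=1/4$, and the zeros of $f$ are $1/4$ and $1/3$. The restriction of $f$ to $\Omega=(-1/4,1/4)$ satisfies every hypothesis of Theorem 3.1 but has no zero in $\Omega$. Hence, when $\eta=0$, one must either extend $f$ by continuity or assume that $\Omega$ contains the closed ball.
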